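# The Complexity of Causal Order Search for Mixed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wei and Feng learn causal graphs over continuous and binary variables by searching for the order of largest likelihood in a mixed nonlinear causal model. We determine how far this search can be accelerated. We assume Gaussian noise, finite variances, and that each continuous variable depends nonlinearly on each continuous parent. The learner may query exact conditional entropies and residual variances. For $m$ binary and $c$ continuous variables, we find an optimal order with at most $(1+m2^{m-1})c^2$ queries, without assuming faithfulness. We prove that $\binom{m}{\lfloor m/2\rfloor}-1$ queries are necessary, even with one continuous variable, a faithful distribution and a known Markov equivalence class. The worst-case query complexity is therefore $2^m$ up to polynomial factors, although either data type alone needs at most quadratically many queries. A second construction, which is not faithful in general, gives a barrier for sparse models. Unless NP = RP, no polynomial-time algorithm recovers the graph from an explicit density, even when the graph is unique, has bounded degree, and beats every wrong order by a constant likelihood margin.**

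***Index Terms*—causal discovery, mixed data, order search, query complexity, NP-hardness**

## I. Introduction

Many causal discovery methods first order the variables and then select the parents of each variable among its predecessors. The standard exact method for the first step, dynamic programming over subsets, evaluates $D2^{D-1}$ local scores for $D$ variables [2]. Structural assumptions can remove this cost. For continuous nonlinear additive noise models, RESIT [3] repeatedly deletes a sink, using $O(D^2)$ regressions and independence tests. SCORE [4] finds the sinks from derivatives of the log-density.

Wei and Feng [1] brought order search to mixed data. Their mixed nonlinear causal model (MNCM) gives additive Gaussian noise to continuous variables and a nonparametric probit mechanism to binary ones. They maximize an unpenalized likelihood greedily, in the style of CAM [5], after pruning the order space with an estimated skeleton. They do not prove that the search reaches the maximum. Other work gives identifiability conditions and algorithms for related mixed models [6]–[10]. The closest is MERIT [9], which extends regression and independence testing to mixed types under identifiability conditions of its own.

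The lower bounds we know of concern different tasks. Finding a discrete Bayesian network with few parameters is NP-hard given oracle access to the distribution [11], and remains so when such a network is promised to exist [12]. That hardness comes from the parameter count: under an unpenalized likelihood, every order of discrete variables is optimal. Exponentially many conditional independence tests can be needed to find the Markov equivalence class [13]. This says nothing about orienting edges within a known class, which is the purpose of a functional model.

In this paper, we show that order search in the MNCM is exponential in the number of binary variables and in nothing else. We assume finite variances and nonlinearity along every edge between continuous variables.

- Theorem 1 finds an optimal order with $2^m\,\mathrm{poly}(D)$ exact population queries, where $m$ counts the binary variables.
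- Theorem 2 matches this up to polynomial factors, with no complexity assumption. It holds for faithful models with a single continuous variable and a known equivalence class.
- Theorem 3 and Corollary 1 prove computational hardness for models of bounded degree that meet the graphical condition of [1]. Faithfulness is not assumed there. On these instances, $O(\log D)$ samples determine the distribution.

The upper bound combines sink deletion [3] with dynamic programming [2]. The new ingredient is a proof that deletion stays safe after arbitrary binary variables have been marginalized. The lower bounds start from two classical devices: the Hubbard–Stratonovich representation of the Curie–Weiss model [14], and the symmetry of posterior resampling [15].

## II. Mixed Nonlinear Causal Modeling

### A. Model definition

The node set $V$ consists of a set $\mathcal C$ of $c$ continuous nodes and a set $\mathcal B$ of $m$ binary nodes, so $D=c+m$. Binary variables take the values $\pm1$. We write $A+v$ and $A-v$ for adding and deleting an element. The $N(0,\sigma^2)$ density is $\varphi_\sigma$, with $\varphi=\varphi_1$, and $\Phi$ is the standard normal distribution function.

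*Definition 1:* **(MNCM [1])** *An MNCM on a DAG $\mathcal G$ has density $p(x)=\prod_v p_v(x_v\mid x_{\mathrm{PA}_v})$, where*

$$
p_v(x_v\mid x_{\mathrm{PA}_v})=
\begin{cases}
\varphi_{\sigma_v}\big(x_v-f_v(x_{\mathrm{PA}_v})\big), & v\in\mathcal C,\\
\Phi\big(x_vf_v(x_{\mathrm{PA}_v})/\sigma_v\big), & v\in\mathcal B.
\end{cases}
$$

*Each $f_v$ is three times differentiable in its continuous arguments and depends on every one of its arguments.*

Throughout, we assume finite variances. We read "nonlinear" in the following standard way (compare [3]):

**(N)** If $u\to v$ and $u,v\in\mathcal C$, then $\partial^2f_v/\partial x_u^2$ is not identically zero.

The definition in [1] also asks for nonlinear $f_v$ at binary nodes. Our upper bound does not need this. In our examples, every $f_v$ with a continuous argument is nonlinear. A function of binary arguments alone can always be extended nonlinearly off the cube.

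We use two simple facts. First, every smooth binary mechanism with probabilities in $(0,1)$ has probit form, by applying $\Phi^{-1}$.

Second, every marginal density $p(x_A)$ is positive and continuous. Indeed, $\prod_{v\notin A}p_v$ is a probability density in $x_{V\setminus A}$ that is pointwise continuous in $x_A$, and hence $L^1$-continuous by Scheffé's lemma. The remaining factor $\prod_{v\in A}p_v$ is positive, bounded and continuous.

### B. The order search problem

Let $h(v\mid A)$ be the conditional entropy of $X_v$ given $X_A$, taken to be differential entropy when $v\in\mathcal C$. For $v\in\mathcal C$, put $s(v\mid A)=\mathbb E\operatorname{Var}(X_v\mid X_A)$ and define the *defect*

$$
\begin{aligned}
\Delta(v\mid A)&=\tfrac12\log\big(2\pi e\,s(v\mid A)\big)-h(v\mid A)\\
&=\mathbb E\,\mathrm{KL}\Big(P_{X_v\mid X_A}\,\Big\|\,N\big(\mathbb E[X_v\mid X_A],\,s(v\mid A)\big)\Big).
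\end{aligned}\tag{1}
$$

The defect vanishes exactly when the regression residual is Gaussian and independent of $X_A$. For an order $\xi$, let

$$
\operatorname{gap}(\xi)=\sum_{v\in\mathcal C}\Delta\big(v\mid \text{predecessors of }v\text{ in }\xi\big).
$$

Fit each $f_v$ freely on all predecessors of $v$. A binary node then contributes $-h(v\mid A)$ to the expected log-likelihood, and a continuous node contributes $-\frac12\log(2\pi e\,s(v\mid A))$. So the population version of the objective in [1, Eqs. (5)–(6)] is $-h(V)-\operatorname{gap}(\xi)$, where $h(V)$ is the joint entropy.

Call $\xi$ *valid* if its gap is zero. Every topological order of $\mathcal G$ is valid, so the valid orders are exactly the maximizers. A lower bound for finding a valid order also applies to recovering $\mathcal G$.

*Definition 2:* **(Query)** *A query $(v,A)$, with $v\notin A$, returns the exact value of $h(v\mid A)$ and, if $v\in\mathcal C$, also that of $s(v\mid A)$.*

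One query evaluates a local score or tests for an independent Gaussian residual. Two queries decide whether two variables are independent given any set.

## III. Causal Order Learning

Every binary variable fits the model when placed last, so a sink-deletion procedure may remove one too early. Its continuous children then follow Gaussian mixtures, and the remaining distribution need not be an MNCM. We first show that deleting continuous variables is still safe in this situation.

### A. Safe deletion

The following lemma is proved in the appendix.

*Lemma 1: Suppose that, for all real $x$ and $y$,*

$$
\sum_{i=1}^{M}\alpha_i(x)e^{yu_i(x)}=\sum_{j=1}^{N}\beta_j(y)e^{xg_j(y)},
$$

*where $\alpha_i,\beta_j>0$, the $u_i$ are $C^2$, and the $g_j$ are continuous. Then every $u_i$ is affine. If every $u_i$ is constant, then so is every $g_j$.*

A set is *ancestral* if it contains all parents of its nodes. Call it *admissible* if it contains all continuous parents of its continuous nodes.

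*Lemma 2: In an MNCM satisfying (N), let $A$ be admissible, and let $v\in A\cap\mathcal C$ satisfy $\Delta(v\mid A-v)=0$. Then*

*(a) $A-v$ is admissible;*

*(b) $v$ has no child in any ancestral set $U\subseteq A$.*

*Proof:* Fix an ancestral set $U\subseteq A$, possibly empty, and a topological order in which $U$ comes first. By (1),

$$
p(x_A)=p(x_{A-v})\,\varphi_\tau\big(x_v-g(x_{A-v})\big)\tag{2}
$$

almost everywhere, for some $\tau>0$ and some $g$. By continuity, $\log p(x_A)+x_v^2/(2\tau^2)$ is affine in $x_v$ everywhere, with continuous slope. Thus we may take (2) to hold everywhere, with $g$ continuous.

We claim that each $w\in A\cap\mathcal C$ after $v$ is not a child of $v$, and that $g$ does not depend on $x_w$. Proceed from the last such $w$ backwards. Let $T$ consist of the nodes of $A\cap\mathcal C$ up to and including $w$. By induction, $g$ involves no continuous variable after $w$. Marginalizing (2) gives

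$$
p(x_T)=\sum_b p(x_{T-v},b)\,\varphi_\tau\big(x_v-g(x_{T-v},b)\big),\tag{3}
$$

where $b$ ranges over the configurations of $A\cap\mathcal B$. The set $T-w$ precedes $w$ and contains its continuous parents. Hence also

$$
p(x_T)=\sum_{b'}p(x_{T-w},b')\,\varphi_{\sigma_w}\big(x_w-f_w(x_{T-w},b')\big),\tag{4}
$$

where $b'$ ranges over the configurations of the binary parents of $w$.

Fix all coordinates except $x=x_v$ and $y=x_w$, and multiply (3) and (4) by $\exp\big(x^2/(2\tau^2)+y^2/(2\sigma_w^2)\big)$. Lemma 1 shows that $f_w$ is affine in $x_v$ for all values of its other arguments. By (N), $v$ is not a parent of $w$. So $f_w$ is constant in $x_v$, and the second part of Lemma 1 shows that $g$ is constant in $x_w$. This proves the claim, and with it (a).

For (b) we may assume $v\in U$. Let $R\subseteq U$ be the set of predecessors of $v$. By the claim, $g$ depends only on $x_R$ and on binary variables. Given $X_R=x_R$, equation (2) therefore writes $X_v$ as a finitely valued variable $M=g(X_{A-v})$ plus independent $N(0,\tau^2)$ noise. The same conditional law is $N(f_v,\sigma_v^2)$, so

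$$
\mathbb E\big[e^{tM}\mid x_R\big]=\exp\big(tf_v+(\sigma_v^2-\tau^2)t^2/2\big)\qquad\text{for all } t.
$$

Since $M$ is bounded, $\tau=\sigma_v$ and $M=f_v$. Thus $X_v$ is independent of $X_{A-v}$ given $X_R$.

Suppose that $w\in U$ is a child of $v$, with predecessor set $R'$. Then $R+v\subseteq R'\subseteq U$, and weak union makes $X_w$ independent of $X_v$ given $X_{R'-v}$. But the law of $X_w$ given $X_{R'}$ is its mechanism, which depends on $x_v$. As all densities are positive and continuous, this is a contradiction. ■

### B. Algorithm

Define $\mathrm{Peel}(A)$ as follows: while some $v\in A\cap\mathcal C$ has $\Delta(v\mid A-v)=0$, delete one such $v$. Return the remaining set.

> **Algorithm 1** Order search over binary subsets
>
> 1. Set $A(\mathcal B)=\mathrm{Peel}(V)$.
> 2. For each $S\subsetneq\mathcal B$, in decreasing order of size, let $A(S)$ be a smallest set among $\mathrm{Peel}(A(S+j)-j)$, $j\in\mathcal B\setminus S$. Record the sequence of deletions that produced it from $V$.
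> 3. Output the sequence that produced $A(\emptyset)$, reversed.

*Theorem 1: For every MNCM with finite variances that satisfies (N), Algorithm 1 outputs a valid order. It uses at most $(1+m2^{m-1})c^2$ queries and $2^m\,\mathrm{poly}(D)$ other operations.*

*Proof:* There are $1+m2^{m-1}$ calls to Peel, each making at most $c^2$ queries. Deleting a binary node preserves admissibility. By Lemma 2(a), every set reached is therefore admissible.

List the binary nodes $j_1,\dots,j_m$ as they appear in a topological order of $\mathcal G$. Let $S_t=\{j_1,\dots,j_t\}$, and let $U_t$ consist of $S_t$ and its ancestors. Then $U_t$ is ancestral, its binary part is $S_t$, and each of its continuous nodes has a child in $U_t$.

*Every set reached with binary part $S_t$ contains $U_t$.* Otherwise, the first node deleted from $U_t$ was continuous, contrary to Lemma 2(b).

*If $A$ is ancestral with binary part $S_t$, then $\mathrm{Peel}(A)=U_t$.* By Lemma 2(b), each deleted node has no child in the current set, so that set stays ancestral. Conversely, a childless continuous node of an ancestral set has defect zero. When Peel stops, each remaining continuous node thus has a remaining child, and so is an ancestor of $S_t$.

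The second statement gives $A(S_m)=U_m$. Suppose $A(S_{t+1})=U_{t+1}$. The node $j_{t+1}$ is last in $U_{t+1}$, so $U_{t+1}-j_{t+1}$ is ancestral, and $U_t$ is a candidate for $A(S_t)$. Every other candidate contains it, so $A(S_t)=U_t$.

Hence $A(\emptyset)=U_0=\emptyset$. Every node has been deleted, and each continuous node had defect zero given the nodes deleted after it. The reversed sequence is valid. ■

The proof uses only that the discrete mechanisms are positive, continuous and finitely valued, and depend on each parent. A categorical variable kept as one node therefore counts once towards $m$, whatever its number of classes.

## IV. Lower Bounds

With $m=0$, Theorem 1 needs at most $c^2$ queries. With $c=0$, every order is valid. We now show that a single continuous variable among binary ones already forces exponential cost.

### A. A matching query bound

*Theorem 2: Let $m\ge2$, $k=\lfloor m/2\rfloor$ and $L=\binom mk$. There are MNCM distributions $P_S$ on one continuous variable $X$ and binary variables $B_1,\dots,B_m$, indexed by the $k$-subsets $S\subseteq\mathcal B$, with the following properties.*

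*(a) Each $P_S$ is faithful to a complete DAG. Its valid orders are exactly those in which the predecessor set of $X$ is $S$.*

*(b) For uniformly random $S$, any randomized adaptive algorithm making at most $Q$ queries finds a valid order with probability at most $(Q+1)/L$. If $m$ is even, it orients a specified edge between $X$ and $B_j$ correctly with probability at most $1/2+Q/L$.*

*Proof:* We build a distribution in which every $k$-set can serve as the parent set of $X$. We then spoil all of these sets but one, and hide the change from all other queries.

**The base distribution.** Write $\Sigma_A=\sum_{j\in A}b_j$, and let

$$
q(x,b)=\frac{e^{-x^2/2}}{Z}\sum_{\lambda\in\{0,1\}}\big(2\cosh(x+\lambda)\big)^{k}\prod_{j=1}^m\frac{e^{(x+\lambda)b_j}}{2\cosh(x+\lambda)},
$$

where $Z$ normalizes the density. The marginal density of $(X,B_A)$ is

$$
q_A(x,b_A)=\frac{e^{-x^2/2+x\Sigma_A}}{Z}\sum_{\lambda\in\{0,1\}} e^{\lambda\Sigma_A}\big(2\cosh(x+\lambda)\big)^{k-|A|}.\tag{5}
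$$

If $|A|=k$, then $X\mid B_A\sim N(\Sigma_A,1)$. Otherwise the logarithm of the sum is $(k-|A|)|x|+O(1)$, so the conditional law is not Gaussian.

**The perturbation.** Fix a nonzero smooth function $\gamma$ supported in $[0,1]$, with $\int\gamma(x)\,dx=\int x\gamma(x)\,dx=0$. Put

$$
p^t(x,b)=q(x,b)+\gamma(x)\sum_{F\subseteq\mathcal B,\ |F|\ge k}t_F\prod_{j\in F}b_j .
$$

For some $\rho>0$, this is a positive density whenever all $|t_F|\le\rho$. Its marginals are

$$
p^t_A=q_A+2^{m-|A|}\gamma(x)\sum_{F\subseteq A,\ |F|\ge k}t_F\prod_{j\in F}b_j.\tag{6}
$$

The law of $X$, the law of $B$, and $\mathbb E[X\mid B]$ do not depend on $t$. Hence neither do the residual variances or the entropies of sets of binary variables.

A query can therefore detect $t$ only through the joint entropies $H_A(t)$ of $(X,B_A)$. By (6), $H_A$ is continuous and depends only on the $t_F$ with $F\subseteq A$. In particular, it is constant when $|A|<k$.

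**Equalizing the entropies.** For $|A|=a\ge k$, let $\eta_a(z)$ be the value of $H_A$ when $t_A=z$ and all other coordinates vanish. By symmetry, it depends on $A$ only through $a$. It is strictly concave in $z$, so it takes the value $\eta_a(0)$ at most twice.

Choose $\rho\ge\rho_m\ge\dots\ge\rho_k>0$ successively, with $\eta_a(\rho_a)\ne\eta_a(0)$. Let $\theta_a$ be the average of these two values. For $a>k$, take $\rho_{a-1}$ so small that the following holds: whenever $|A|=a$ and $|t_F|\le\rho_{a-1}$ for all $F\subsetneq A$, the number $\theta_a$ lies strictly between the values of $H_A$ at $t_A=0$ and at $t_A=\rho_a$. These choices do not involve $S$.

Given $S$, set $t_S=0$, and set $t_A=\rho_k$ for all other $k$-sets. For the larger sets $A$, in increasing order of size, use the intermediate value theorem to choose $t_A\in(0,\rho_{|A|})$ with $H_A=\theta_{|A|}$. Later choices do not affect earlier entropies. Call the resulting distribution $P_S$. Then

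$$
H_A=\eta_k(\rho_k)\ \ \text{if } |A|=k,\ A\ne S,\qquad H_A=\theta_{|A|}\ \ \text{if } |A|>k.\tag{7}
$$

**Proof of (a).** Since $t_S=0$, we have $X\mid B_S\sim N(\Sigma_S,1)$. Conversely, suppose that $X\mid B_A$ is Gaussian under $P_S$. Then $p^t_A$ is analytic in $x$. It agrees with the analytic function $q_A$ outside $[0,1]$, so $p^t_A=q_A$. Equations (5) and (6) force $|A|=k$ and $t_A=0$, that is, $A=S$.

Under $q$, the $B_j$ are independent given $X$ and the mixing index $\lambda$, with common mean $\tanh(X+\lambda)$. For distinct $i,j\notin A$, the covariance of $B_i$ and $B_j$ given $B_A$, or given $(X,B_A)$, is the corresponding conditional variance of $\tanh(X+\lambda)$. It is therefore positive. Also, $\mathbb E[B_j\mid X=x,B_A]\to\pm1$ as $x\to\pm\infty$.

The perturbation changes neither the law of $B$ nor the density for $x\notin[0,1]$, so all these dependences persist. Thus $P_S$ has no conditional independences.

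Factor $P_S$ along any valid order. The binary mechanisms are smooth and positive, and every mechanism depends on all predecessors. This is a faithful MNCM on a complete DAG, and (N) is vacuous. The mechanisms of the children of $X$ have logistic tails in $x$, so their probit functions are nonlinear.

**Proof of (b).** Form a default table of answers by using (7) without its exception for $S$. Fix the algorithm's random bits, and run it on this table for at most $Q$ queries. Each query involves $H_A$ for at most one $k$-set $A$. Unless $S$ is among these at most $Q$ sets, the run on $P_S$ is identical to the default run.

The default output is valid for at most one $S$. For even $m$, its orientation of a specified edge is correct for exactly half of the sets $S$. Averaging over the random bits proves both bounds. ■

Since $L=\Theta(2^m/\sqrt m)$, Theorems 1 and 2 agree up to polynomial factors. The same holds for every $c\ge1$, by adding isolated Gaussian variables.

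All $P_S$ share their skeleton, their Markov equivalence class, and all marginals on at most $k$ variables. For $m\ge4$, they therefore share the population kernel alignment matrix that [1] uses to prune the order space. The greedy search of [1] makes $O(D^3)$ score evaluations, so with exact population scores it succeeds on an exponentially small fraction of this family.

### B. Sparse models with a constant margin

The graphs in Theorem 2 are dense, and wrong orders may have very small gaps. Our second construction has neither feature. It also satisfies the condition of [1, Corollary 1]:

**(P)** For every two adjacent binary nodes, some third node is a parent of exactly one of them.

By a *formula* we mean a CNF formula in which each clause has one to three literals on distinct variables, and each variable occurs in one to five clauses. Write $|\ell|$ for the variable of a literal $\ell$.

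**Blocks.** Each Boolean variable $i\in\{1,\dots,n\}$ has a continuous node $W_i$ and two bits $B_i,B_{\bar i}$, one for each literal. Their density is

$$
\psi(w,b,b')=\tfrac12\varphi(w-b)\,r(b'\mid w)=\frac{\varphi(w)\,e^{w(b+b')}}{4\sqrt e\,\cosh w},
\qquad r(b\mid w)=\frac{e^{wb}}{2\cosh w}.\tag{8}
$$

This is symmetric in the bits, so either bit can be the cause of $W_i$ and the other its effect. In particular, (P) alone does not imply identifiability, contrary to [1, Corollary 1]. We prove uniqueness directly where we need it.

**Tests.** A test $e$ consists of a continuous node $Y_e$, a set $F_e$ of bits (indexed by their literals), and a function $f_e$. There are two kinds.

- Each clause has a test in which $F_e$ is its set of literals and $f_e=\sum_{\ell\in F_e}\sin w_{|\ell|}$.
- Each pair $i<j$ of variables sharing a clause has a test with $F_e=\{j,\bar j\}$ and $f_e=b_i+b_{\bar i}+\sin w_i+\sin w_j$.

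Let $\mathrm{PA}_e$ be the set of arguments of $f_e$. Say that $e$ *touches* $i$ if $W_i\in\mathrm{PA}_e$. At most 15 tests touch each $i$.

Fix a nonzero smooth $\kappa:\mathbb R\to[0,1]$ supported in $(0,1)$. Give the tests touching $i$ distinct translates $\kappa_{e,i}$ from $\kappa(\cdot-1),\dots,\kappa(\cdot-15)$. Define

$$
K_e=\prod_{\ell\in F_e}\kappa_{e,|\ell|}(w_{|\ell|})\,\frac{b_\ell-\tanh w_{|\ell|}}2,
$$

$$
p=\prod_i\psi(w_i,b_i,b_{\bar i})\ \prod_e\varphi(y_e-f_e)\Big[1+\tfrac12K_e\sin(y_e-f_e)\Big].\tag{9}
$$

Since $|K_e|\le1$, each test factor is positive. It integrates to one over $y_e$. Thus (9) is a density under which the blocks are independent and the tests are independent given the blocks. It can be sampled without solving the formula.

The next lemma, proved in the appendix, says that local ordering mistakes have a constant cost.

*Lemma 3: There is an absolute constant $\delta>0$ such that, for every formula and every conditioning set $A$:*

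*(a) $\Delta(Y_e\mid A)\ge\delta$ if $\mathrm{PA}_e\not\subseteq A$;*

*(b) $\Delta(Y_e\mid A)\ge\delta$ if $\mathrm{PA}_e\cup F_e\subseteq A$;*

*(c) $\Delta(W_i\mid A)\ge\delta$ if $A$ contains no test touching $i$, and contains both or neither of $B_i,B_{\bar i}$.*

*Moreover, for each fixed $s$, only finitely many laws occur as $s$-variable marginals of (9), over all formulas.*

*Theorem 3: There is an absolute constant $d$ such that the densities (9) have the following properties.*

*(a) The DAGs of MNCMs generating $p$ are in bijection with the satisfying assignments. These models have degree at most $d$ and satisfy (N) and (P). Every order that is not topological for one of these DAGs has gap at least $\delta$.*

*(b) Every order $\xi$ yields, in polynomial time, an assignment violating at most $15\operatorname{gap}(\xi)/\delta$ clauses.*

*(c) Among the densities (9) on $D$ nodes that come from satisfiable formulas, $O(\log D)$ samples identify the true one with probability at least $0.99$.*

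*Proof:* **From assignments to models.** Given a satisfying assignment $\alpha$, call a bit true or false according to its literal. Use the following reference order:

1. all false bits;
2. all $W_i$;
3. all clause tests;
4. for $i=1,\dots,n$, the true bit of $i$, followed by the tests of the pairs $(i,j)$ with $j>i$.

Each $Y_e$ follows $\mathrm{PA}_e$ and precedes the last bit of $F_e$, which is a true bit. Assign the bracket of $e$ in (9) to that bit. Assign $\varphi(y_e-f_e)$ to $Y_e$. Using (8), assign $1/2$ to each false bit $b$, the factor $\varphi(w_i-b)$ to $W_i$, and $r(b'\mid w_i)$ to the true bit $b'$. Each factor then involves only its assigned node and earlier nodes.

We check that the factors assigned to a true bit $B_\ell$ form a conditional distribution. For fixed $w_{|\ell|}$, at most one of its brackets differs from one, because the translates of $\kappa$ have disjoint supports. That bracket has the form $1+z\,(b_\ell-\tanh w_{|\ell|})$, where $z$ does not involve $b_\ell$. Its mean under $r(\cdot\mid w_{|\ell|})$ is one, as required.

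After discarding any inessential arguments, we obtain an MNCM on a DAG $\mathcal G_\alpha$. It has bounded degree and satisfies (N). For large $w_{|\ell|}$, the mechanism of a true bit is logistic, so its probit function is nonlinear.

An edge between two bits ends in a bit that received the bracket of some test $e$. The node $Y_e$ is a parent of that bit and of no other node, which gives (P). Different assignments give different DAGs, since the only parent of $W_i$ is its false bit.

**From orders to assignments.** Given $\xi$, declare $\ell$ true if $B_\ell$ follows $B_{\bar\ell}$. Call a continuous node *bad* if its defect given its predecessors is at least $\delta$.

Consider a clause, with test $e$, such that for each of its variables $i$, neither $W_i$ nor any test touching $i$ is bad. By Lemma 3(a), the tests touching $i$ follow $W_i$. By Lemma 3(c), $W_i$ lies between its two bits. By Lemma 3(a) and (b), some $B_\ell$ with $\ell\in F_e$ follows $Y_e$, and hence follows $W_{|\ell|}$. So $\ell$ is true and the clause is satisfied.

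There are at most $\operatorname{gap}(\xi)/\delta$ bad nodes, and each excludes at most 15 clauses from this argument. This proves (b).

**Uniqueness.** If $\operatorname{gap}(\xi)<\delta$, no node is bad, and the assignment $\alpha$ obtained from $\xi$ is satisfying. Each $W_i$ follows its false bit and precedes its true bit. Each $Y_e$ follows $\mathrm{PA}_e$ and precedes the last bit of $F_e$, which is true.

The pair tests then force the true bit of $i$ before that of $j$ whenever $i<j$ share a clause. Hence the last bit of every $F_e$ is the same as in the reference order, and $\xi$ is topological for $\mathcal G_\alpha$.

Any MNCM generating $p$ has a topological order of gap zero, which it therefore shares with some $\mathcal G_\alpha$. Given this order, the mechanisms are the conditional laws given the predecessors, and the parents are their essential arguments. So its DAG is $\mathcal G_\alpha$. This proves (a).

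**Samples.** By Lemma 3, the $(d+1)$-variable marginals belong to a fixed finite list. Each can be identified from $N$ samples with error probability $e^{-\Omega(N)}$. A union bound over at most $D^{d+1}$ tuples identifies all of them with $N=O(\log D)$.

Suppose two densities $p,p'$ in the family share these marginals. By (a), $\log(p/p')$ is a sum of integrable functions of at most $d+1$ variables. It therefore has the same mean under $p$ and $p'$. This gives $\mathrm{KL}(p\|p')=-\mathrm{KL}(p'\|p)$, so $p=p'$, proving (c). ■

*Corollary 1: Suppose the input is an explicit density of the form (9), promised to come from an MNCM of degree at most $d$ satisfying (N) and (P).*

*(a) For some absolute $\varepsilon>0$, finding an order of gap at most $\varepsilon D$ is NP-hard.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm finds a valid order with probability at least $2/3$. This holds even under the further promise that the DAG is unique and every non-topological order has gap at least $\delta$.*

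*Proof:* Feige [16] shows that, for some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses. This holds with three distinct variables per clause and five clauses per variable.

Our $D$ is at most a constant times the number of clauses. For small $\varepsilon$, Theorem 3(b) turns an order of gap at most $\varepsilon D$ into an assignment violating less than an $\varepsilon_0$ fraction. Running the algorithm for its polynomial time bound and checking this assignment distinguishes the two cases. This proves (a).

By Valiant and Vazirani [17], NP = RP if a randomized polynomial-time algorithm solves every CNF instance having exactly one satisfying assignment. Such an instance can be converted into a formula in our sense without changing the number of solutions. First introduce one variable for each gate, to obtain clauses of width at most three. Then replace the occurrences of each repeated variable by copies joined in a cycle of implications. Theorem 3(a) and (b) now give (b). ■

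## V. Conclusion

For mixed nonlinear causal models with finite variances and nonlinear edges between continuous variables, the worst-case query complexity of order search is $2^m$ up to polynomial factors, where $m$ counts the binary variables. Faithfulness and knowledge of the Markov equivalence class do not lower it. Without faithfulness, the problem remains computationally hard for unique graphs of bounded degree with a constant margin.

Algorithm 1 uses exact tests, and we give no finite-sample guarantee for it. Both hard families have carefully tuned mechanisms, so they do not predict how greedy search behaves on typical data. They show that a polynomial guarantee for it needs assumptions beyond the model and its identifiability.

## Appendix

*Proof of Lemma 1:* Say that a function $F$ has *rank at most $n$* on an interval $I$ if every finite Hankel matrix $\big(F(x_0+(k+l)t)\big)_{k,l\ge0}$ with arguments in $I$ has rank at most $n$. Rank is subadditive and is unchanged by multiplication by $e^{ax+b}$. A rank bound is preserved under pointwise limits. For each $y$, the right side of the identity has rank at most $N$ as a function of $x$.

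Every open interval contains an open interval $I$ on which each difference $u_i-u_{i'}$ vanishes either identically or nowhere. Merge equal exponents and relabel, so that $u_1>u_2>\cdots$ on $I$. We show, by induction on the number of terms, that if such a sum has rank at most some $n\ge1$ for all $y$, then all $u_i$ are affine on $I$.

As $y\to\infty$, the sum equals $\alpha_1(x)e^{yu_1(x)}(1+o(1))$ at each $x\in I$. If $u_1''\ne0$ somewhere in $I$, take a grid $x_0,\dots,x_0+2nt$, with $t>0$, in a subinterval where $u_1$ is strictly convex or strictly concave. Consider

$$
\sum_{k=0}^n u_1\big(x_0+(k+\pi(k))t\big)
$$

over permutations $\pi$ of $\{0,\dots,n\}$. Exchanging two values of $\pi$ shows that the maximizer is unique: it is the identity in the convex case and the reversal in the concave case. The Hankel determinant of size $n+1$ thus has a single dominant term, and is nonzero for large $y$. This contradicts the rank bound, so $u_1$ is affine on $I$.

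Multiplying the sum by $e^{-yu_1(x)}$ and letting $y\to\infty$ shows that $\alpha_1$ has rank at most $n$. So the first term has rank at most $n$ for each $y$, and the remaining sum has rank at most $2n$. The induction hypothesis applies to it. Hence every $u_i''$ vanishes on a dense set, and so everywhere.

Now suppose that all $u_i$ are constant, and write $F(x,y)$ for the common value of the two sides. The functions $F(\cdot,y)$ lie in the span of the $\alpha_i$, so finitely many of them span all the others. Distinct exponentials are linearly independent, and the positive coefficients $\beta_j$ cannot cancel. All values $g_j(y)$ therefore lie in one finite set. By continuity, each $g_j$ is constant. ■

*Proof of Lemma 3:* To compute a marginal on $s$ variables, integrate out all other tests, and then all blocks not involved in the retained variables or tests. At most $3s$ blocks and $s$ tests remain, with finitely many choices of incidences and translates. This proves the last assertion. It suffices to find a separate constant for each of the three parts.

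*Part (c).* Block $i$ is independent of the variables of $A$ outside it. By (8), the conditional density of $W_i$ is proportional either to $\varphi(w)\cosh w$ or to $\varphi(w)e^{w(b+b')}/\cosh w$. Neither is Gaussian, so the defect is one of two positive constants.

*Part (b).* The conditional density of $Y_e$ is its factor in (9), so $\Delta(Y_e\mid A)=\Delta(Y_e\mid \mathrm{PA}_e\cup F_e)$. That factor is not Gaussian on the event $K_e\ne0$, which has positive probability. The defect is therefore positive, and it takes only finitely many values over all formulas.

*Part (a).* Take $u\in\mathrm{PA}_e\setminus A$. Then

$$
\mathbb E\operatorname{Var}(f_e\mid X_A)\ \ge\ \mathbb E\operatorname{Var}(f_e\mid X_{V-u}).
$$

The right side is positive, since $p>0$ and $f_e$ depends on $x_u$. It is determined by the joint law of the boundedly many variables that share a factor of (9) with $u$. So it is at least $2v_0$, for an absolute constant $v_0>0$.

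Since $|f_e|\le4$, the event $\operatorname{Var}(f_e\mid X_A)\ge v_0$ has probability at least $v_0/16$. On this event, the conditional law $\mu$ of $Y_e$ satisfies

$$
\tfrac12\,\nu*\varphi\ \le\ \mu\ \le\ \tfrac32\,\nu*\varphi,\tag{10}
$$

where $\nu$, the conditional law of $f_e$, is supported in $[-4,4]$ and has variance at least $v_0$. By (1), it remains to bound the divergence of all such $\mu$ from all Gaussians below by a positive constant.

Suppose there is no such bound. By Pinsker's inequality, some sequence of these laws approaches the Gaussian family in total variation. The pairs $(\mu,\nu)$ are tight, so a subsequence converges weakly. The limit still satisfies (10), its $\nu$ has variance at least $v_0$, and its $\mu$ is a weak limit of Gaussians, say $N(a,\tau^2)$. Integrating $e^{ty}$ in (10) gives

$$
\log\int e^{tz}\,d\nu(z)=at+(\tau^2-1)t^2/2+O(1),\qquad t\in\mathbb R.
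$$

As $\nu$ has bounded support, $\tau=1$. Letting $t\to\pm\infty$ then shows that both endpoints of its support equal $a$. This contradicts the variance bound. ■
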